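# How Often Must Analogical Inference Fail? Sharp Bounds for Random Boolean Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analogical inference never errs on affine Boolean functions, and earlier work has sought upper bounds on its error for other functions. We prove a sharp lower bound. If $f$ is at distance $\varepsilon$ from the affine functions, then a uniformly random analogical proportion produces a wrong label with probability at least $\frac{3}{16}\big(1-(1-2\varepsilon)^{\log_2 9}\big)$, whatever the number of attributes. Equality holds for infinitely many $\varepsilon$. It holds exactly for the functions that, up to an affine term, return the second binary digit of a count of attributes. We also show that random proportions of the minimal model are violated at most as often as those of Klein's model, and at least half as often, both constants being optimal. Finally, we prove a stability result for $\varepsilon$ near $\frac12$, and transfer the bounds to the voting classifier on sparse random samples.

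## 1 Introduction

An analogical proportion $a:b::c:d$ between Boolean vectors says that the changes leading from $a$ to $b$ also lead from $c$ to $d$ [Miclet and Prade, 2009]. Analogical classifiers guess the label $f(d)$ by requiring the four labels to be in proportion too [Miclet *et al.*, 2008]. The guess is always right precisely when $f$ is affine [Couceiro *et al.*, 2017].

Couceiro *et al.* [2018] asked how the error depends on the distance $\varepsilon$ from $f$ to the affine functions, and proposed the upper bound $4\varepsilon$. Their statement about random samples was refuted by Cunha *et al.* [2026], who obtain other upper bounds for samples satisfying regularity assumptions. The original union bound does apply, however, to the probability $\mathrm{err}(f)$ that one uniformly random proportion produces a wrong label.

Two questions remain. First, how small can this error be? Couceiro *et al.* [2018] note that analogy sometimes works well far from affine functions, and leave this unexplained. Second, they show that the minimal model $M$ of analogy and Klein's model $K$ have the same error-free functions. How different can the models be on other functions?

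Our main result is that, for every Boolean function of any arity,

$$\tfrac{3}{16}\big(1-(1-2\varepsilon)^{\log_2 9}\big)\;\le\;\mathrm{err}(f)\;\le\;\tfrac38\big(1-(1-2\varepsilon)^4\big).$$

The upper bound is the easier one, and is asymptotically attained for each $\varepsilon$. The lower bound is attained at $\varepsilon=0,\frac14,\frac38,\frac7{16},\dots$, and we identify all the functions attaining it. As for the models, their violation rates differ by a factor of at most 2, and this is optimal.

The closest earlier results come from property testing. Checking a random $K$-proportion is the affine form of the BLR test [Blum *et al.*, 1993], which has a classical Fourier analysis [Bellare *et al.*, 1996]. That analysis does not apply to $M$, whose four items are correlated. On the Boolean cube, the Diamond test of Dinur and Golubev [2019] uses the patterns of $M$ with unequal weights. Westover *et al.* [2024] bound $\varepsilon$ by an unspecified constant times its rejection probability. Such a bound is informative when failures are rare, whereas ours remains sharp as $\varepsilon\to\frac12$.

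Our proof treats the error as an additive energy. The sharp energy inequalities on the cube [Kane and Tao, 2017; Beker *et al.*, 2024] depend only on absolute values, so they do not distinguish between $\pm1$-valued functions. Related quartic forms detect correlation with arbitrary product functions: see the swap norm [Bhangale *et al.*, 2024] and the quantum product test [Soleimanifar and Wright, 2022; Beckey *et al.*, 2026]. Such correlation does not imply correlation with an affine function. From Soleimanifar and Wright we borrow the plan of removing one coordinate at a time while tracking the best correlation.

Section 2 defines the error rates. Section 3 proves the identity on which the paper rests, and Section 4 presents the extremal functions. Section 5 contains the main bounds. Section 6 treats nearly extremal functions and sparse samples.

## 2 Analogical Proportions and Error Rates

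Let $\mathbb B=\{0,1\}$, and write $\oplus$ for addition modulo 2. The two models [Miclet and Prade, 2009; Klein, 1982] are

$$M=\{0000,1111,0101,1010,0011,1100\},\qquad K=M\cup\{0110,1001\}.$$

They apply to vectors coordinate by coordinate. Thus $a,b,c,d\in\mathbb B^m$ form an $M$-proportion, written $a:b::c:d$, when $a+d=b+c$ in $\mathbb Z^m$. They form a $K$-proportion when $a\oplus b\oplus c\oplus d=0$. Over $\mathbb B$, the equation $a:b::c:x$ is solvable unless $b=c\ne a$, and its solution is then $a\oplus b\oplus c$.

Each $M$-proportion can be written in exactly one way as

$$b=a\oplus 1_I,\qquad c=a\oplus 1_J,\qquad d=a\oplus 1_{I\cup J},\qquad I\cap J=\emptyset. \tag{1}$$

In a uniformly random $M$-proportion, each index independently falls in $I$, in $J$ or in neither, with probability $\frac13$ each. Given $(I,J)$, each of the four items is uniform on $\mathbb B^m$.

Let $\mathrm{dist}(f,g)$ be the fraction of points where $f,g:\mathbb B^m\to\mathbb B$ differ. A function is *affine* if it is a sum modulo 2 of some attributes and a constant. Let $\varepsilon(f)\in[0,\frac12]$ be the distance from $f$ to the nearest affine function.

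**Definition 1** *The violation rate $v_M(f)$ is the probability that $f(a)\oplus f(b)\oplus f(c)\oplus f(d)=1$ for a uniformly random $M$-proportion. The rate $v_K(f)$ is defined likewise with $K$. The error $\mathrm{err}(f)$ is the probability, for a uniformly random $M$-proportion, that $f(a):f(b)::f(c):x$ has a solution and that this solution differs from $f(d)$.*

**Property 1** $\mathrm{err}(f)=\frac34v_M(f)$.

*Proof:* In a violation, one label differs from the other three. The label equation is unsolvable if that label is $f(a)$, and has a wrong solution otherwise. Without a violation there is no wrong solution. The maps sending $(a,b,c,d)$ to $(b,a,d,c)$, $(c,d,a,b)$ and $(d,c,b,a)$ preserve $M$. Hence the exceptional label is equally likely to occupy each position. □

From now on we work mostly with $v_M$.

## 3 An Analytic View on Analogies

### 3.1 Waves and Energy

Although labels are Boolean, the proof needs complex-valued functions. For $g,h:\mathbb B^m\to\mathbb C$, let $\langle g,h\rangle=2^{-m}\sum_xg(x)\overline{h(x)}$ and $\|h\|^2=\langle h,h\rangle$. We call $h$ a *unit function* if $\|h\|=1$.

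A *wave* is a function $w(x)=\zeta e^{i\theta\cdot x}$ with $|\zeta|=1$ and $\theta\in\mathbb R^m$. Products of waves are waves, and so is every function of one bit with values of modulus 1. The real waves are the functions $(-1)^g$ with $g$ affine. Put

$$\omega_{\mathbb C}(h)=\max_{w\text{ wave}}|\langle h,w\rangle|^2,\qquad \omega_{\mathbb R}(h)=\max_{w\text{ real wave}}|\langle h,w\rangle|^2 .$$

The Walsh coefficients of $h$ are $\hat h(A)=\langle h,(-1)^{\sum_{j\in A}x_j}\rangle$, and we set $\Phi(h)=\sum_A|\hat h(A)|^4$.

Let $P_h(\theta)=6^{-m/4}\sum_xh(x)e^{i\theta\cdot x}$, and let $\int$ denote the average over $\theta\in[-\pi,\pi]^m$. The *energy* of $h$ is

$$Q(h)=\int|P_h|^4=\mathbb E\big[h(a)\overline{h(b)}\,\overline{h(c)}h(d)\big],$$

where the expectation is over the $6^m$ $M$-proportions. The second equality follows by expanding the fourth power. Energy is unchanged by conjugation and by multiplication by a wave. For a unit function we put $\Delta(h)=2Q(h)-1$.

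When $h=(-1)^f$, we have

$$Q(h)=1-2v_M(f),\quad \Delta(h)=1-4v_M(f),\quad \Phi(h)=1-2v_K(f),\quad \omega_{\mathbb R}(h)=(1-2\varepsilon(f))^2. \tag{2}$$

The formula for $\Phi$ is the usual Walsh expansion of $\mathbb E[h(a)h(b)h(c)h(a\oplus b\oplus c)]$ for independent uniform $a,b,c$.

For $g_0,g_1$ on the same cube, write $P_j=P_{g_j}$ and define

$$Y=\mathrm{Im}(P_0\overline{P_1}),\qquad \Gamma(g_0,g_1)=\int\big(|P_0P_1|^2+2Y^2\big).$$

**Property 2** *Let $h(x,t)=g_0(x)+(-1)^tg_1(x)$, where $t$ is the last bit, and let $\Gamma=\Gamma(g_0,g_1)$. Then*

$$Q(h)=Q(g_0)+Q(g_1)+\tfrac23\Gamma, \tag{3}$$

$$\tfrac12\big(Q(g_0+ig_1)+Q(g_0-ig_1)\big)=Q(g_0)+Q(g_1)+2\Gamma, \tag{4}$$

$$0\le\Gamma\le3\sqrt{Q(g_0)Q(g_1)}. \tag{5}$$

*Moreover, $Q(h)\le\|h\|^4$ for every $h$.*

*Proof:* If $\varphi$ is the last angle, then $P_h=6^{-1/4}\big((1+e^{i\varphi})P_0+(1-e^{i\varphi})P_1\big)$. With $\xi=\varphi/2$, this gives

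$$|P_h|^4=\tfrac83\big(|P_0|^2\cos^2\xi+|P_1|^2\sin^2\xi-2Y\cos\xi\sin\xi\big)^2 .$$

The averages of $\cos^4\xi$, $\sin^4\xi$ and $\cos^2\xi\sin^2\xi$ are $\frac38$, $\frac38$ and $\frac18$. The terms odd in $\xi$ average to zero. This proves (3).

For (4), square $|P_0\pm iP_1|^2=|P_0|^2+|P_1|^2\pm2Y$ and average over the sign. For (5), use $|Y|\le|P_0P_1|$ and Cauchy–Schwarz.

By (3) and (5), $\sqrt{Q(h)}\le\sqrt{Q(g_0)}+\sqrt{Q(g_1)}$. Since $\|h\|^2=\|g_0\|^2+\|g_1\|^2$, the last claim follows by induction from $m=0$. □

The last claim is known [Beker *et al.*, 2024], and the argument given for it is the standard one for Bonami's lemma [O'Donnell, 2014]. What matters for us is that the *same* term $\Gamma$ appears in (3) and (4).

### 3.2 Removing One Attribute

Let $h$ be a unit function with $m\ge1$. After multiplication by a wave depending only on $t$, it can be written as

$$h(x,t)=\sqrt p\,u_0(x)+(-1)^t\sqrt q\,u_1(x), \tag{6}$$

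where $p\ge q\ge0$, $p+q=1$, and $u_0,u_1$ are unit functions with $\langle u_0,u_1\rangle$ real.

Indeed, multiply $h(\cdot,1)$ by a phase that makes $\langle h(\cdot,0),h(\cdot,1)\rangle$ real. The half-sum $g_0$ and half-difference $g_1$ of these two restrictions then have a real inner product. Multiplication by $(-1)^t$ exchanges $g_0$ and $g_1$, so we can arrange $p\ge q$. If $q=0$, take $u_1=u_0$.

We call (6) a *splitting* of $h$. When $h$ is real, we use only the multipliers $1$ and $(-1)^t$. Then $u_0,u_1$ are real, and $\Phi$ and $\omega_{\mathbb R}$ are unchanged.

Since $\langle u_0,u_1\rangle$ is real, both $u_\pm=(u_0\pm iu_1)/\sqrt2$ are unit functions. By Property 2,

$$s=1-\tfrac12\big(Q(u_+)+Q(u_-)\big)\ge0 .$$

For real $h$, the splitting can also be read as

$$h(x,t)=\sqrt2\,\mathrm{Re}\big(z(t)u_+(x)\big),\qquad z(t)=\sqrt p-i(-1)^t\sqrt q, \tag{7}$$

and $z$ is a wave.

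**Property 3** *In a splitting, put $\Delta_j=\Delta(u_j)$ and $r=\frac13(\Delta_0+\Delta_1+8s)$. Then*

$$\Delta(h)=p^2\Delta_0+q^2\Delta_1-pq\,r\qquad\text{and}\qquad r\ge2s\ge0 .$$

*Proof:* Let $\Gamma=\Gamma(u_0,u_1)$, and note that $Q(u_0)+Q(u_1)=1+\frac12(\Delta_0+\Delta_1)$. By (4),

$$4(1-s)=1+\tfrac12(\Delta_0+\Delta_1)+2\Gamma,$$

that is, $\frac43\Gamma=2-r$. Then (3) gives $2Q(h)=2p^2Q(u_0)+2q^2Q(u_1)+pq(2-r)$. Subtracting $1=(p+q)^2$ yields the identity.

By (5), $\Gamma\le\frac32(Q(u_0)+Q(u_1))$. Hence $2-r\le2+\Delta_0+\Delta_1=2+3r-8s$, so $r\ge2s$. □

## 4 Boolean Functions That Count Modulo 4

For a set $T$ of attributes, let $e_T(x)$ be the sum modulo 2 of the products $x_jx_{j'}$ over all pairs $j<j'$ in $T$. It equals 1 when $\sum_{j\in T}x_j$ is 2 or 3 modulo 4. These functions are classical, as they give the symmetric bent functions [Savický, 1994].

**Definition 2** *A counter is a function $e_T\oplus g$ with $g$ affine. Its rank is $\lfloor|T|/2\rfloor$.*

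The counters of rank 0 are the affine functions.

**Property 4** *$f$ is a counter if and only if $(-1)^f=\sqrt2\,\mathrm{Re}\,w$ for some wave $w$. Every wave with $w^4=-1$ gives a counter in this way.*

*Proof:* The function $\sqrt2\,\mathrm{Re}\,w$ is $\pm1$-valued exactly when $w^4=-1$. This means that $w=e^{-i\pi/4}i^{\ell(x)}$, where $\ell(x)=\ell_0+\sum_{j\ge1}\ell_jx_j$ has integer coefficients. In that case $\sqrt2\,\mathrm{Re}\,w=(-1)^{\binom{\ell(x)}2}$.

The identity $\binom{y+z}2=\binom y2+\binom z2+yz$ shows that, modulo 2, $\binom{\ell(x)}2$ is $e_T$ plus an affine function, with $T=\{j\ge1:\ell_j\text{ odd}\}$. Conversely, $\ell=\sum_{j\in T}x_j$ gives $e_T$, and a factor $(-1)^g$ can be absorbed into $w$. □

**Property 5** *A counter $f$ of rank $k$ has $v_K(f)=\frac12(1-4^{-k})$ and*

$$\varepsilon(f)=\varepsilon_k:=\tfrac12(1-2^{-k}),\qquad v_M(f)=v_k:=\tfrac14(1-9^{-k}).$$

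*Whether it violates the proportion (1) depends only on $(I,J)$.*

*Proof:* Affine terms and unused attributes affect none of the claims. So take $f=e_T$ with $T=\{1,\dots,m\}$.

A monomial $x_jx_{j'}$ has an odd sum over the four items exactly when one of its indices is in $I$ and the other in $J$. Thus a violation occurs exactly when $|I|$ and $|J|$ are both odd. Its probability is

$$\tfrac14\,\mathbb E\big[(1-(-1)^{|I|})(1-(-1)^{|J|})\big]=\tfrac14\big(1-2\cdot3^{-m}+(-3)^{-m}\big).$$

This equals $v_k$ for both $m=2k$ and $m=2k+1$.

The Walsh coefficient of $(-1)^f$ at $A$ is

$$\sqrt2\,\mathrm{Re}\Big(e^{-i\pi/4}\big(\tfrac{1+i}2\big)^{m-|A|}\big(\tfrac{1-i}2\big)^{|A|}\Big)=2^{(1-m)/2}\cos\frac{(m-1-2|A|)\pi}4 .$$

Every nonzero coefficient has modulus $2^{-k}$. By Parseval's identity, $\Phi=\omega_{\mathbb R}=4^{-k}$, and (2) gives the remaining claims. □

## 5 Analogy and the Distance to Affine Functions

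### 5.1 Comparing the Two Models

**Proposition 1** *Every real unit function satisfies $\Delta(h)\le\Phi(h)\le Q(h)$. Consequently, every Boolean function satisfies*

$$\tfrac12\,v_K(f)\le v_M(f)\le v_K(f).$$

*Proof:* For $m=0$, all three quantities equal 1. In a splitting we have

$$\Phi(h)=p^2\Phi(u_0)+q^2\Phi(u_1).$$

Property 3 gives $\Delta(h)\le p^2\Delta_0+q^2\Delta_1$. By (3) and (5), $Q(h)\ge p^2Q(u_0)+q^2Q(u_1)$. Induction proves the first claim, and (2) gives the second. □

For counters of growing rank, $v_M/v_K\to\frac12$. Proposition 3 below provides functions with $v_M\to\frac12$. Since $v_K\le\frac12$ always, these have $v_M/v_K\to1$. So neither constant can be improved.

### 5.2 The Sharp Lower Bound

Since $\Phi\le\omega_{\mathbb R}$ for unit functions, Proposition 1 already gives $v_M(f)\ge\frac14(1-(1-2\varepsilon(f))^2)$. To reach the right exponent, we keep the term $pq\,r$ that was just discarded. Let $\gamma=\log_23$.

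**Proposition 2** *Let $h$ be a unit function on $\mathbb B^m$.*

1. *We have $\Delta(h)\le\omega_{\mathbb C}(h)^\gamma$.*
2. *If $h$ is real, then $\Delta(h)\le\omega_{\mathbb R}(h)^\gamma$.*
3. *If equality holds in 2, then $h=\sqrt2\,\mathrm{Re}\,w$ for some wave $w$.*

*Proof:* We prove 1 and 2 by the same induction, writing $\omega$ for $\omega_{\mathbb C}$ or $\omega_{\mathbb R}$ respectively. For $m=0$ both sides equal 1.

Take a splitting. Testing $h$ against the waves $w(x)$ and $(-1)^tw(x)$ shows that

$$\omega(h)\ge p\,\omega(u_0),\qquad\omega(h)\ge q\,\omega(u_1).$$

Also $\omega(h)>0$, because the real waves span all functions.

*Case $q=0$.* Here $h(x,t)=u_0(x)$, with the same values of $\Delta$ and $\omega$. The induction hypothesis applies directly.

*Case $0<q\le\frac14$.* Since $p\ge3q$ and $r\ge0$, we have $pq\,r\ge3q^2r\ge q^2(\Delta_0+\Delta_1)$. Property 3 and the induction hypothesis give

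$$\Delta(h)\le(p^2-q^2)\Delta_0\le(p^2-q^2)\,p^{-\gamma}\,\omega(h)^\gamma<\omega(h)^\gamma .$$

The last step uses $p^2-q^2<p^2\le p^\gamma$.

*Case $q>\frac14$.* Substituting the value of $r$ in Property 3, we get

$$\Delta(h)=\frac{p(4p-1)}3\Delta_0+\frac{q(4q-1)}3\Delta_1-\frac83pq\,s .$$

The coefficients of $\Delta_0$ and $\Delta_1$ are positive. Hence, by induction,

$$\Delta(h)\le\big(\psi(p)+\psi(q)\big)\,\omega(h)^\gamma-\tfrac83pq\,s,\qquad\psi(y)=\tfrac13\big(4y^{2-\gamma}-y^{1-\gamma}\big).$$

Because $1<\gamma<2$, both $y^{2-\gamma}$ and $-y^{1-\gamma}$ are concave for $y>0$. Therefore

$$\psi(p)+\psi(q)\le2\psi(\tfrac12)=2^\gamma/3=1 .$$

This proves 1 and 2.

We prove 3 by another induction. For $m=0$, use $\pm1=\sqrt2\,\mathrm{Re}(\pm e^{i\pi/4})$. If $q=0$, apply the induction hypothesis to $u_0$. Otherwise, equality forces the third case, with $s=0$. Then $Q(u_+)=1$, so $\omega_{\mathbb C}(u_+)=1$ by part 1. By the equality case of Cauchy–Schwarz, $u_+$ is a wave. Now (7) gives the claim. □

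We can now state the main result.

**Proposition 3** *Let $f:\mathbb B^m\to\mathbb B$ and $\varepsilon=\varepsilon(f)$. Then*

$$\tfrac14\big(1-(1-2\varepsilon)^{\log_29}\big)\le v_M(f)\le\tfrac12\big(1-(1-2\varepsilon)^4\big).$$

*Equality holds on the left if and only if $f$ is a counter. For each $\varepsilon^*\in[0,\frac12]$, there are functions $f_m$ on $\mathbb B^m$ with $\varepsilon(f_m)\to\varepsilon^*$ and $v_M(f_m)\to\frac12(1-(1-2\varepsilon^*)^4)$.*

*Proof:* Let $h=(-1)^f$. By (2), the left inequality is part 2 of Proposition 2. If it is an equality, then $f$ is a counter by part 3 and Property 4. Conversely, counters give equality by Property 5, since $(2^{-k})^{\log_29}=9^{-k}$.

The right inequality follows from $Q(h)\ge\Phi(h)\ge\omega_{\mathbb R}(h)^2$.

For the last claim, label the points independently, each with 1 with probability $\varepsilon^*$. The expected distance to any fixed affine function is $\varepsilon^*$, $1-\varepsilon^*$ or $\frac12$. Hoeffding's inequality and a union bound over the $2^{m+1}$ affine functions give $\varepsilon(f)\to\varepsilon^*$ in probability.

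The four items in (1) are distinct except with probability at most $2(\frac23)^m$. So $\mathbb E\,v_M(f)\to\frac12(1-(1-2\varepsilon^*)^4)$. Since $v_M$ is bounded, some outcome has $\varepsilon(f)=\varepsilon^*+o(1)$ and $v_M(f)$ at least this limit minus $o(1)$. The right inequality supplies the matching upper bound. □

Multiplying by $\frac34$ gives the bounds on $\mathrm{err}(f)$ announced in the introduction. In particular,

$$\tfrac38\,\varepsilon(f)\le\mathrm{err}(f)\le3\,\varepsilon(f).$$

The first constant is approached by counters of large rank, and the second as $\varepsilon^*\to0$.

Proposition 3 also identifies $\frac14$ as a threshold. If $v_M(f)\le\frac14-\alpha$ with $\alpha>0$, then $f$ agrees with some affine function on a fraction at least

$$\tfrac12+\tfrac12(4\alpha)^{\log_92}$$

of the cube. The condition $v_M(f)<\frac14$ alone guarantees no fixed advantage over $\frac12$, since all counters satisfy it.

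### 5.3 Examples

The following values are obtained by direct counting and rounded to three decimals.

| $f$ | $\varepsilon(f)$ | lower bound | $v_M(f)$ | $v_K(f)$ | upper bound |
|---|---|---|---|---|---|
| $x_1x_2x_3$ | 1/8 | 0.150 | 0.222 | 0.328 | 0.342 |
| $x_1x_2$ | 1/4 | 0.222 | 0.222 | 0.375 | 0.469 |
| $e_{\{1,2,3,4\}}$ | 3/8 | 0.247 | 0.247 | 0.469 | 0.498 |
| $x_1x_2\oplus x_3x_4$ | 3/8 | 0.247 | 0.346 | 0.469 | 0.498 |

The last two functions have the same $\varepsilon$ and $v_K$, but $M$ separates them.

The uniform choice of the proportion matters. The Diamond test puts an index in each of $I$ and $J$ with probability $\frac14$, so it rejects $x_1x_2$ with probability $\frac18$. The lower bounds of Propositions 1 and 3 both fail for those weights.

## 6 Nearly Extremal Functions and Sparse Samples

### 6.1 Perturbing a Counter

We use the small-set expansion theorem [O'Donnell, 2014, Chapter 9]. Let $U\subseteq\mathbb B^m$ have density $\delta$. Let $y$ be obtained from a uniform $x$ by flipping each bit independently with probability $(1-\rho)/2$. Then

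$$\Pr(x,y\in U)=\sum_A\rho^{|A|}\,\widehat{1_U}(A)^2,$$

and for $\rho=\frac13$ this is at most $\delta^{3/2}$. Comparing the sums term by term gives the same bound for $\rho=-\frac13$. Westover *et al.* [2024] use small-set expansion in a similar way near affine functions.

**Proposition 4** *If $g$ is a counter of rank $k$ and $\delta=\mathrm{dist}(f,g)$, then*

$$\big|v_M(f)-v_k-4(1-2v_k)\delta\big|\le12\,\delta^{3/2}.$$

*In particular, $v_M(f)\ge v_k+\delta$ whenever $\delta\le\frac1{144}$.*

*Proof:* In a random $M$-proportion, let $N$ be the number of positions at which $f$ and $g$ differ. Let $Z=-1$ if $g$ violates the proportion, and $Z=1$ otherwise. Then $v_M(f)-v_k=\mathbb E[Z\,1_{N\text{ odd}}]$.

Since $Z$ depends only on $(I,J)$, we have $\mathbb E[ZN]=4\delta(1-2v_k)$. Moreover, $0\le N-1_{N\text{ odd}}\le N(N-1)$. By (1), each of the six pairs of items is distributed as $(x,y)$ above with $\rho=\pm\frac13$. Hence $\mathbb E[N(N-1)]\le12\delta^{3/2}$, which proves the first claim.

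The second follows from $4(1-2v_k)\ge2$ and $12\sqrt\delta\le1$. □

For $k=0$, this gives $\mathrm{err}(f)=3\varepsilon(f)+O(\varepsilon(f)^{3/2})$ for every function, with an absolute implied constant.

### 6.2 Stability

We first prove an approximate version of Property 4.

**Property 6** *Let $h=(-1)^f$. If $\|h-\sqrt2\,\mathrm{Re}\,w\|\le\beta$ for a wave $w$, then $f$ is within distance $16\beta^2$ of a counter.*

*Proof:* We may assume $\beta<\frac14$. Pointwise,

$$|w^4+1|=2\,\big|2(\mathrm{Re}\,w)^2-h^2\big|\le(2+2\sqrt2)\,\big|h-\sqrt2\,\mathrm{Re}\,w\big|.$$

So $\|w^4+1\|\le(2+2\sqrt2)\beta<\sqrt2$.

Round the frequencies of $w$ to multiples of $\pi/2$, and then round the remaining constant phase. This writes

$$w(x)=w'(x)\,e^{i\alpha_0}\prod_{j\ge1}e^{i\alpha_j(-1)^{x_j}},$$

where $w'$ is a wave with $w'^4=-1$, $|\alpha_0|\le\pi/4$, and $|\alpha_j|\le\pi/8$ for $j\ge1$. Averaging over $x$ gives

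$$\|w^4+1\|^2=2-2\prod_{j\ge0}\cos4\alpha_j,\qquad\|w-w'\|^2=2-2\prod_{j\ge0}\cos\alpha_j .$$

The first product is positive and its factors with $j\ge1$ are nonnegative, so all its factors are positive. As $\cos4\alpha_j\le\cos\alpha_j$, we get $\|w-w'\|\le\|w^4+1\|$.

By Property 4, $\sqrt2\,\mathrm{Re}\,w'=(-1)^g$ for a counter $g$. Finally,

$$2\sqrt{\mathrm{dist}(f,g)}=\|h-(-1)^g\|\le\beta+\sqrt2\,(2+2\sqrt2)\beta\le8\beta.\qquad\square$$

**Proposition 5** *If $\tau>0$ and $4v_M(f)-2v_K(f)\le\tau^2$, then $f$ is within distance $480\,\tau$ of a counter.*

*Proof:* Let $h=(-1)^f$. We may assume $\tau\le\frac12$. We may also assume $\omega_{\mathbb R}(h)<1-\tau$, since otherwise $\varepsilon(f)\le\tau/2$.

For real unit functions put $D=\Phi-\Delta$, which is nonnegative by Proposition 1. By (2), $D(h)\le\tau^2$.

Set $h_0=h$. Given $h_j$, take a splitting with parameters $p_j,q_j,s_j$, and let $h_{j+1}$ be its component $u_0$. Put $\mu_0=1$ and $\mu_{j+1}=p_j\mu_j$. By construction, there are real waves $\chi_j$ in the last $j$ variables with

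$$\langle h,\chi_jh_j\rangle=\sqrt{\mu_j}.$$

As $h_m=\pm1$, this shows that $\mu_m\le\omega_{\mathbb R}(h)<1-\tau$.

Property 3 and $p_j\ge\frac12$ give $D(h_j)\ge p_j^2D(h_{j+1})+q_js_j$. Iterating,

$$\tau^2\ge\sum_{j<m}\mu_j^2q_js_j=\sum_{j<m}\mu_j(\mu_j-\mu_{j+1})s_j .$$

Let $n$ be the first index with $\mu_n<1-\tau$. For $j<n$ we have $\mu_j\ge\frac12$, and the differences $\mu_j-\mu_{j+1}$ sum to more than $\tau$. So $s_j\le2\tau$ for some $j<n$.

At that step $u_-=\overline{u_+}$, so $\Delta(u_+)=1-2s_j\ge1-4\tau$. Part 1 of Proposition 2 gives

$$\omega_{\mathbb C}(u_+)^{1/2}\ge\omega_{\mathbb C}(u_+)^\gamma\ge1-4\tau .$$

Thus $\|u_+-w_0\|^2\le8\tau$ for some wave $w_0$. By (7), there is a wave $w$ with $\|\chi_jh_j-\sqrt2\,\mathrm{Re}\,w\|^2\le16\tau$. Also, $\|h-\chi_jh_j\|^2=2-2\sqrt{\mu_j}\le2\tau$. Hence

$$\|h-\sqrt2\,\mathrm{Re}\,w\|^2\le(4+\sqrt2)^2\tau\le30\tau,$$

and Property 6 applies. □

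Combining the last two propositions gives a linear stability bound near the threshold. We have not optimized the constant $\eta$.

**Proposition 6** *Let $\eta=2^{-35}$. If $\varepsilon(f)\ge\frac12-\eta$ and $v_M(f)\le\frac14+\eta$, then some counter $g$ satisfies*

$$\mathrm{dist}(f,g)\le v_M(f)-v_M(g).$$

*Proof:* For $h=(-1)^f$ we have $1-2v_K(f)=\Phi(h)\le\omega_{\mathbb R}(h)\le4\eta^2$. So $4v_M(f)-2v_K(f)\le4\eta+4\eta^2\le5\eta$. Proposition 5 provides a counter within distance $480\sqrt{5\eta}<\frac1{144}$. Now apply Proposition 4. □

This also describes what happens between the values $\varepsilon_k$. Near $\frac12$, the best lower bound is a staircase, apart from a vanishing fraction of each step.

**Proposition 7** *Let $k\ge34$ and $\varepsilon_k+9^{-k}\le\varepsilon\le\varepsilon_{k+1}$. The minimum of $v_M(f)$, over Boolean functions of all arities with $\varepsilon(f)\ge\varepsilon$, is exactly $v_{k+1}$.*

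*Proof:* A counter of rank $k+1$ attains this value. Suppose that $\varepsilon(f)\ge\varepsilon$ and $v_M(f)<v_{k+1}$. Proposition 6 gives a counter $g$, of rank $j$ say, with $\mathrm{dist}(f,g)<v_{k+1}-v_j$. In particular $j\le k$.

The sequence $\varepsilon_j-v_j$ is increasing, since its increments are $\frac14\,2^{-j}-\frac29\,9^{-j}$. Therefore

$$\varepsilon(f)<\varepsilon_j+v_{k+1}-v_j\le\varepsilon_k+v_{k+1}-v_k<\varepsilon_k+9^{-k},$$

a contradiction. □

### 6.3 Back to the Classifier

Given a sample $S$ and a point $x\notin S$, the classifier of [Couceiro *et al.*, 2018] collects the triples of $S^3$ with $a:b::c:x$ and a solvable label equation. If there are any, it returns a most frequent solution. Its error $\mathrm{err}_{S,f}$ is the number of points outside $S$ that receive a wrong label, divided by $2^m$.

On sparse samples, $\mathrm{err}(f)$ is the leading coefficient of this quantity. The bounds of Section 5 therefore apply to it.

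**Proposition 8** *Let $S$ contain each point of $\mathbb B^m$ independently with probability $\nu$. Suppose that $m\to\infty$ and $\kappa=3^m\nu^3\to0$. Then, uniformly in $f$ and for any rule for ties,*

$$\mathbb E\,\mathrm{err}_{S,f}=\tfrac\kappa2\big(\mathrm{err}(f)+o(1)\big).$$

*Proof:* Fix $x$. By (1), there are $3^m$ triples with $a:b::c:x$. Those with $I$ or $J$ empty contain $x$ and never give a wrong solution. The others come in pairs, obtained by exchanging $b$ and $c$, with the same underlying set and the same vote. Call these three-element sets *supports*.

Let $W(x)$ count the supports that vote wrongly. Its average over $x$ is $3^m\mathrm{err}(f)/2$. The probability that $x$ is mislabeled is at most $W(x)\nu^3$.

For the converse, call a support *balanced* if its points are all at Hamming distance between $m/4$ and $3m/4$ from $x$. By the law of large numbers, all but $o(3^m)$ supports are balanced. A point at distance $n$ from $x$ lies in at most $2^n+2^{m-n}$ supports. Two distinct supports share at most one point, since each sums to $x$ modulo 2.

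Condition on $S$ containing a given balanced support. The probability that it also contains $x$ or another support is at most

$$\nu+\kappa+6\cdot2^{3m/4}\nu^2 .$$

This is $o(1)$, because eventually $\nu^2\le3^{-2m/3}$, and $2^{3/4}<3^{2/3}$.

The events that $x\notin S$ and that a given support is the only one in $S$ are disjoint. Hence $x$ is mislabeled with probability at least $(W(x)-o(3^m))\,\nu^3(1-o(1))$. Averaging over $x$ completes the proof. □

## 7 Conclusion

For uniformly random proportions, the distance to affine functions bounds the error of analogical inference from both sides, independently of the dimension. Far from affine functions, the labels of a $K$-proportion have odd sum about half of the time. For $M$-proportions this rate can drop to one quarter, and asymptotically no further. The functions that achieve this exploit the fact that $M$ preserves integer counts, while $K$ preserves only their parities. By Proposition 6, they are all close to counters.

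Our bounds concern single inferences and sparse samples. We make no claim about dense samples, where many triples compete in the vote. The lower bound also holds for the error conditioned on solvability, since that error is at least $\mathrm{err}(f)$, but we have not determined its sharp form. The exact minimum in Proposition 7 for the remaining values of $\varepsilon$, and the case of nominal attributes, are also left open.

## References

[Beckey *et al.*, 2026] J. Beckey, F. Granha Jeronimo, and P. Wu. An optimal analysis of the product test. arXiv:2607.21477, 2026.

[Beker *et al.*, 2024] A. Beker, T. Crmarić, and V. Kovač. Sharp estimates for Gowers norms on discrete cubes. arXiv:2409.12579, 2024.

[Bellare *et al.*, 1996] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inf. Theory*, 42(6):1781–1795, 1996.

[Bhangale *et al.*, 2024] A. Bhangale, S. Khot, Y. P. Liu, and D. Minzer. On approximability of satisfiable $k$-CSPs: VI. arXiv:2411.15133, 2024.

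[Blum *et al.*, 1993] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47(3):549–595, 1993.

[Couceiro *et al.*, 2017] M. Couceiro, N. Hug, H. Prade, and G. Richard. Analogy-preserving functions: A way to extend Boolean samples. In *Proc. IJCAI*, pages 1575–1581, 2017.

[Couceiro *et al.*, 2018] M. Couceiro, N. Hug, H. Prade, and G. Richard. Behavior of analogical inference w.r.t. Boolean functions. In *Proc. IJCAI*, pages 2057–2063, 2018.

[Cunha *et al.*, 2026] F. Cunha, Y. Lepage, M. Couceiro, and Z. Bouraoui. Generalizing analogical inference from Boolean to continuous domains. In *Proc. AAAI*, 2026. arXiv:2511.10416.

[Dinur and Golubev, 2019] I. Dinur and K. Golubev. Direct sum testing: The general case. In *Proc. APPROX/RANDOM*, 2019.

[Kane and Tao, 2017] D. Kane and T. Tao. A bound on partitioning clusters. arXiv:1702.00912, 2017.

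[Klein, 1982] S. Klein. Culture, mysticism & social structure and the calculation of behavior. In *Proc. ECAI*, pages 141–146, 1982.

[Miclet and Prade, 2009] L. Miclet and H. Prade. Handling analogical proportions in classical logic and fuzzy logics settings. In *Proc. ECSQARU*, LNCS 5590, pages 638–650, 2009.

[Miclet *et al.*, 2008] L. Miclet, S. Bayoudh, and A. Delhay. Analogical dissimilarity: Definition, algorithms and two experiments in machine learning. *J. Artif. Intell. Res.*, 32:793–824, 2008.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Savický, 1994] P. Savický. On the bent Boolean functions that are symmetric. *European J. Combin.*, 15(4):407–410, 1994.

[Soleimanifar and Wright, 2022] M. Soleimanifar and J. Wright. Testing matrix product states. In *Proc. SODA*, 2022. arXiv:2201.01824.

[Westover *et al.*, 2024] A. Westover, E. Yu, and K. Zheng. New direct sum tests. arXiv:2409.10464, 2024.
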